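\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fF}{\mathfrak F}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On energy barriers of the spherical mixed vector $p$-spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study paths in the landscape of the spherical mixed vector $p$-spin model with a fixed number of copies. We prove that, with high probability, any two configurations connected within a superlevel set are also connected by a path of length $O_\epsilon(\sqrt N)$ once the level is lowered by $\epsilon N$. For a single copy, we deduce that the highest level at which one connected component contains configurations with prescribed overlaps has a thermodynamic limit. The limit is given by a variational formula over the ground state energies of the vector model.
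\end{abstract}

\section{The spherical model with vector spins and its barriers}

The ground state energy of a spin glass gives the height of the highest peaks of its landscape. At low temperature, the dynamics depends on the heights of the passes between peaks \cite{HKS}. These are much less understood. A pass is defined by an optimization over all continuous paths, and in dimension $N$ a covering argument bounds the length of a nearly optimal path only by $e^{CN}$.

For spherical models, the rigorous results known to us are bounds. Two copies with constrained overlap detect bottlenecks \cite{BJ,GJ}, the Kac--Rice formula limits the energies of saddles \cite{ABC}, and Hessian ascent produces explicit paths inside the ball \cite{Su2}. In physics, barriers have been studied by counting the saddles near a given minimum \cite{RBC}, and connectivity by computing Euler characteristics \cite{KD}.

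A path with $m$ steps is a system of $m$ copies with constrained overlaps. The free energy of such systems was bounded by Panchenko and Talagrand \cite{PT} and computed by Ko \cite{Ko1,Ko2} for even mixtures. Auffinger and Zhou \cite{AZ} studied their ground state energy, and Chen \cite{Chen} recently obtained the free energy without any convexity assumption. In all of these works $m$ is fixed as $N\to\infty$, so they can only describe short paths. Here we show that short paths suffice. As a result, the ground state energies of the vector model determine connection thresholds in which paths of every length are allowed. The results are stated in Section \ref{sec:results}.

We now define the model. Let $S_N$ be the sphere of radius $\sqrt N$ in $\R^N$. For $p\ge2$ put
\[
H_{N,p}(\sigma)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}\,\sigma_{i_1}\cdots\sigma_{i_p},
\]
with independent standard Gaussian coefficients. Fix $m\ge1$ and real numbers $h(j)$, $\beta_p(j)$ with $\sum_p2^p\beta_p(j)^2<\infty$. Odd $p$ and negative coefficients are allowed. The energy of $\vec\sigma=(\sigma(1),\dots,\sigma(m))\in S_N^m$ is
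\[
H_N(\vec\sigma)=\sum_{j\le m}\Big(\sum_{p\ge2}\beta_p(j)H_{N,p}(\sigma(j))+h(j)\sum_{i\le N}\sigma_i(j)\Big).
\]
Let $\mathbb M_m$ be the set of positive semidefinite $m\times m$ matrices with unit diagonal. For $Q\in\mathbb M_m$, set
\[
S_N(Q)=\{\vec\sigma:\ \sigma(j)\cdot\sigma(j')=NQ_{jj'}\text{ for all }j,j'\le m\}.
\]

The only result on free energies that we import is the following.

\begin{theorem}[\cite{Chen}, Corollary 5.2]\label{thm:chen}
For each $D\ge1$ there is a function $c$ with values in $[0,\infty]$, defined on increasing paths $\pi$ from $[0,1)$ to the $D\times D$ matrices between $0$ and $I$, with the following property. Let $\xi(r)=\sum_{k\ge1}\langle\Delta_k,r^{\otimes k}\rangle$ be a finite sum with each $\Delta_k$ positive semidefinite. Let $X_N$ be the centered Gaussian field with covariance $N\xi(uu'^{\mathsf T}/N)$ on $\{u\in\R^{D\times N}:uu^{\mathsf T}=NI\}$, and let $\nu_N$ be the uniform probability measure on this set. Then
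\[
\lim_{N\to\infty}\frac1N\E\log\int e^{X_N}d\nu_N=\inf_\pi\Big\{c(\pi)+\frac12\int_0^1\big(\xi(I)-\xi(\pi(t))\big)\,dt\Big\}.
\]
\end{theorem}

This is the Hopf formula (1.12) of \cite{Chen} for the constrained model (1.17) there, with $a=I$, $t=1/2$, $q=0$ and no deterministic field. In that notation, $c(\pi)=\sup_{q'}\{\langle q',\pi\rangle_{L^2}-\psi_0(q')\}$. We only use that $c$ is nonnegative and does not depend on $\xi$.

\section{Barriers and the ground state energy}\label{sec:results}

For $\vec\sigma^1,\vec\sigma^2\in S_N(Q)$, the height of the pass between them is
\[
\mathscr P_N(\vec\sigma^1,\vec\sigma^2)=\sup_\Gamma\ \min_{\vec\sigma\in\Gamma}\frac{H_N(\vec\sigma)}N,
\]
where $\Gamma$ ranges over all continuous paths in $S_N(Q)$ from $\vec\sigma^1$ to $\vec\sigma^2$. Let $\mathscr P_N^L$ be the same supremum over paths of Euclidean length at most $L\sqrt N$.

\begin{theorem}[Short paths]\label{thm:short}
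Fix the model, $Q\in\mathbb M_m$ and $\epsilon>0$. There exist $L<\infty$ and $c>0$ such that for all large $N$, with probability at least $1-e^{-cN}$,
\[
\mathscr P^L_N(\vec\sigma^1,\vec\sigma^2)\ge\mathscr P_N(\vec\sigma^1,\vec\sigma^2)-\epsilon\qquad\text{for all }\vec\sigma^1,\vec\sigma^2\in S_N(Q).
\]
\end{theorem}

Thus, simultaneously for all $E$, every component of $\{H_N>EN\}$ has diameter at most $L\sqrt N$ in the intrinsic metric of $\{H_N>(E-\epsilon)N\}$. The endpoints may depend on the disorder in any way, and nothing is assumed about replica symmetry breaking.

\subsection{A formula for connection thresholds}

In this subsection $H_N$ is the Hamiltonian of a single copy, with parameters $(\beta_p)$ and $h$. For $Q\in\mathbb M_n$ and a probability vector $w\in\R^n$, let
\[
GSE(Q,w)=\lim_{N\to\infty}\frac1N\E\max_{\vec\sigma\in S_N(Q)}\sum_{j\le n}w_jH_N(\sigma(j)).
\]
This is the ground state energy of the vector model with $\beta_p(j)=w_j\beta_p$ and $h(j)=w_jh$. For even mixtures it is the quantity studied in \cite{AZ}. In general the limit exists by Lemma \ref{lem:convex} below. These weighted averages also determine the best possible energy of the worst copy.

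\begin{proposition}\label{prop:minimax}
For every $Q\in\mathbb M_n$ and $d\in\R^n$, almost surely,
\[
\lim_{N\to\infty}\max_{\vec\sigma\in S_N(Q)}\min_{j\le n}\Big(\frac{H_N(\sigma(j))}N-d_j\Big)=\min_w\big\{GSE(Q,w)-w\cdot d\big\}.
\]
\end{proposition}

Fix $Q_0\in\mathbb M_k$ and $d\ge0$, and define
\[
\mathscr E_N(Q_0,d)=\max_{\vec\sigma\in S_N(Q_0)}\min\Big\{\min_{j,j'\le k}\mathscr P_N(\sigma(j),\sigma(j')),\ \min_{j\le k}\frac{H_N(\sigma(j))}N-d\Big\}.
\]
This is the highest level at which one component of the superlevel set contains $k$ points with overlaps $Q_0$, each lying at least $d$ above that level. Let $\mathbb M_\rho(Q_0)$ be the set of $Q\in\bigcup_{n\ge k}\mathbb M_n$ whose upper left block is $Q_0$ and for which the graph with edges $\{jj':Q_{jj'}>1-\rho\}$ is connected.

\begin{theorem}[Connection thresholds]\label{thm:formula}
For every $Q_0\in\mathbb M_k$ and $d\ge0$, almost surely,
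\begin{equation}\label{eq:formula}
\lim_{N\to\infty}\mathscr E_N(Q_0,d)=\lim_{\rho\downarrow0}\ \sup_{Q\in\mathbb M_\rho(Q_0)}\ \min_w\Big\{GSE(Q,w)-d\sum_{j\le k}w_j\Big\}.
\end{equation}
\end{theorem}

For $k=2$, this gives the highest level at which two configurations with a given overlap are connected while both lie at least $d$ above it. For overlap $-1$ and $d=0$, it gives the mountain pass level between antipodal points. For $Q_0=I_k$ and $d=0$, it gives the level below which a component spreads in $k$ orthogonal directions. These last levels decrease with $k$, and their limit is a natural percolation threshold.

\begin{remark}
Our proof is by compactness and gives no explicit bound on $L$. We do not evaluate \eqref{eq:formula} in closed form. We also do not prove convergence of the largest barrier over all pairs of configurations, although Theorem \ref{thm:short} reduces that quantity to a min--max problem with a bounded number of copies.
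\end{remark}

\subsection{Outline of the proof}

We shorten a long path by cutting it into blocks, shortening each block, and copying the result to a standard location by a linear isometry. Each copy loses a little energy, and there is no useful bound on the depth of this recursion. The main point is to keep the losses from adding up. We arrange that the loss at a point $z$ at one level is at most $\epsilon|\Pi_{V'}z-\Pi_Vz|^2$, plus an arbitrarily small constant. Here $\Pi_V$ denotes orthogonal projection, and $V\subset V'$ are the subspaces held fixed at that level and the next. By Pythagoras, the total loss is then $O(\epsilon)$.

Two properties of the landscape make this possible. A copy of bounded dimension extends to copies of any dimension, with an error of the required form (Proposition \ref{prop:extend}). Also, up to a small error there are only countably many ways for a configuration to sit relative to a separable subspace (Lemma \ref{lem:sep}), and this stops the recursion.

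Several ideas are borrowed. The concentration of free energies of many orthogonal copies is due to Subag \cite{Su1}. The use of Hermite expansions to prove chaos follows Chatterjee \cite{Cha}, and the iterated conditioning is of the kind used by Bolthausen \cite{Bo}. Lemma \ref{lem:volume} uses the planting argument of \cite{ACO}. Proposition \ref{prop:structure} is modelled on the closure operation of Shelah and Spencer for sparse random graphs \cite{SS}, and is phrased with Hrushovski's pseudo-finite dimension \cite{Hr}. The averaging over cuts in Proposition \ref{prop:extend} resembles Baker's shifting technique \cite{Ba}, and the termination argument adapts one of Morley \cite{Mo}.

\section{Properties of generic extensions}\label{sec:generic}

\subsection{Polynomials and the limit space}

Fix $P\ge2$. For a real Hilbert space $V$, let
\[
\cS(V)=\bigoplus_{p=0}^{P-1}\mathrm{Sym}^p(V),\qquad\cT(V)=\bigoplus_{p=1}^{P}\mathrm{Sym}^p(V).
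\]
These are Hilbert spaces in which $\langle x_1\cdots x_p,y_1\cdots y_p\rangle$ is the permanent of $(\langle x_i,y_j\rangle)$. We write $|\cdot|$ for their norms. If $u,u'\in\cS(V)$ and $w,w'\perp V$, then $\langle uw,u'w'\rangle=\langle u,u'\rangle\langle w,w'\rangle$. Let $\cT_2(V,Z)\subset\cT(V\oplus Z)$ be spanned by the monomials of degree at least two in $Z$.

By a \emph{polynomial} we mean a continuous polynomial of degree at most $P$ that vanishes at $0$. Its supremum norm on the unit ball is $\|f\|$. Its homogeneous parts $f_p$, and its derivatives on the unit ball, are bounded by $C\|f\|$ with $C=C(P)$. We identify $f\in\cT(V)$ with $x\mapsto\sum_p\langle f,x^p\rangle/\sqrt{p!}$ and call such polynomials \emph{square-summable}. They satisfy $\|f\|\le\sqrt P|f|$.

For any polynomial $f$, polarization defines $\langle f,x_1\cdots x_p\rangle$. For a monomial $u$ of degree at most $P-1$, define the vector $fu$ by $\langle fu,w\rangle=\langle f,uw\rangle$. If $f$ is square-summable, the operator $u\mapsto fu$ has Hilbert--Schmidt norm at most $\sqrt P|f|$.

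Let $T\in\cT(\R^N)$ be centered Gaussian with covariance $\mathrm{Id}/N$. The parts $T_p(x)$ with $p\ge2$ have the joint law of $H_{N,p}(\sqrt Nx)/N$, and $T_1$ is a Gaussian vector of norm $1+o(1)$. There is $R_0$ such that $\PP(\|T\|>R)\le e^{-cR^2N}$ for $R\ge R_0$. Let $\gamma$ be the Gaussian measure with covariance $\mathrm{Id}/N$ on tuples of vectors, and put $\vol(\mathcal A)=N^{-1}\log\gamma(\mathcal A)$.

We shall use countably many events whose probabilities tend to one, the first being $\|T\|\le R_0$. A sequence of realizations of $T$, in dimensions $N\to\infty$, is \emph{typical} if each of these events holds eventually along it. Fix a typical sequence and a nonprincipal ultrafilter, and write $\lim$ for the limit along the ultrafilter. Bounded sequences of vectors, modulo null sequences, form a Hilbert space $\cH$. The sequence of polynomials defines a polynomial on $\cH$, still denoted by $T$. Finite-dimensional subspaces of $\cH$, and isometries between them, are limits of the same objects at finite $N$.

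An \emph{internal} set is one given by a sequence of sets at finite $N$, with membership decided by the ultrafilter. We use \emph{saturation}: a decreasing sequence of nonempty internal sets has a common element.

\subsection{Generic polynomials}

Let $V\subset\R^N$ be a deterministic subspace of fixed dimension, and let $Z$ be a Euclidean space. For an isometry $\iota:Z\to V^\perp$, let $f_\iota$ be the component in $\cT_2(V,Z)$ of $(v,z)\mapsto T(v+\iota z)$.

\begin{lemma}\label{lem:convex}
The random set $\{f_\iota\}$ converges in probability, in Hausdorff distance, to a symmetric compact convex set $K(V,Z)$. The set $\{T\circ\iota\}\subset\cT(Z)$, where $\iota$ ranges over the isometries $Z\to\R^N$, also converges to a compact convex set.
\end{lemma}

\begin{proof}
The two statements have the same proof, and we give the first. Let $(e_i)$ be an orthonormal basis of $Z$, let $\zeta_i$ be independent vectors with law $\gamma$, and put $y_\iota=\sum_i\langle\zeta_i,\iota e_i\rangle$. For $v=(\ell,s)\in\cT_2(V,Z)\times\R$, the field $\langle f_\iota,\ell\rangle+sy_\iota$ has covariance $N^{-1}\xi_v(\iota^*\iota')$, where
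\[
\xi_v(r)=\langle\ell,(I_V\oplus r)\ell\rangle+s^2\tr r
\]
and $I_V\oplus r$ acts on each factor of a monomial. By Theorem \ref{thm:chen}, its limiting free energy at inverse temperature $\beta$, divided by $\beta$, is
\[
\Phi_\beta(v)=\inf_\pi\Big\{\frac{c(\pi)}\beta+A_{\beta,\pi}(v)\Big\},\qquad A_{\beta,\pi}(v)=\frac\beta2\int_0^1\big(\xi_v(I)-\xi_v(\pi(t))\big)\,dt.
\]
The field is $O(1)$-Lipschitz in $\iota$, so its expected maximum differs from the normalized free energy by $O(\beta^{-1}\log\beta)$, uniformly in $N$. Hence the maximum converges to $\Phi(v)=\lim_{\beta\to\infty}\Phi_\beta(v)$. The convex hull of $\{(f_\iota,y_\iota)\}$ therefore converges to the compact convex set $\widetilde K$ with support function $\Phi$. Let $K$ be its projection to $\cT_2(V,Z)$, which is symmetric because $T$ and $-T$ have the same law.

Each $A_{\beta,\pi}$ is a quadratic form. Put $\theta=\frac\beta2\int\tr(I-\pi)$. Since $0\le I-\pi^{\otimes k}\le k\tr(I-\pi)I$, we have $\theta s^2\le A_{\beta,\pi}(v)\le P\theta|v|^2$. If $s\neq0$ and $\pi$ is nearly optimal at $v$, then $\theta$ is bounded independently of $\beta$, because $c\ge0$. Using this $\pi$ at $v\pm v'$ gives
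\[
\Phi(v+v')+\Phi(v-v')-2\Phi(v)\le C(v)|v'|^2.
\]
So the convex function $\Phi$ is differentiable at $v$, and the linear functional $v$ has a unique maximizer on $\widetilde K$. This point is the limit of the maximizers of $v$ among the $(f_\iota,y_\iota)$.

Now let $f$ lie in the relative interior of $K$. The concave function $y(f)=\max\{y:(f,y)\in\widetilde K\}$ has a supergradient at $f$. Thus $(f,y(f))$ maximizes some $v=(\ell,1)$, and $f$ is a limit of points $f_\iota$. Such $f$ are dense in $K$.
\end{proof}

The set $K(V,Z)$ depends only on the Euclidean spaces $V$ and $Z$. We next show that its elements can be found over every subspace, including those that depend on $T$. We will need a version with volumes.

Let $V\subset\R^N$ have a given orthonormal basis, and let $G$ be the component of $T$ in $\cT_2(V,V^\perp)$. The \emph{local data} of $z\in(V^\perp)^k$ are the inner products among the basis vectors, the $z_i$, and the vectors $Gu$, where $u$ runs over the monomials in the basis vectors and the $z_i$. Let $\phi$ be a smooth function of the local data that is constant outside a compact set, and fix $r\ge2\sqrt k$. For a subspace $Y$ and $\delta>0$, set
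\[
F_\phi(V,Y,\delta)=\frac1N\log\int_{|z|\le r,\ |\Pi_Yz|\le\delta}e^{N\phi}\,\gamma(dz).
\]
Write $F_\phi(V)$ when the constraint involving $Y$ is dropped. Let $\bar F_\phi$ be the expectation of $F_\phi(V)$ for deterministic $V$.

\begin{lemma}\label{lem:lower}
For all finite-dimensional $V,Y\subset\cH$ and all $\delta>0$, $\lim F_\phi(V,Y,\delta)\ge\lim\bar F_\phi$.
\end{lemma}

\begin{proof}
First let $V$ be deterministic. Then $G$ consists of finitely many independent symmetric Gaussian tensors on $V^\perp$, all of order at least two. Let $M(G)$ be the mean of $\sum_iz_i\otimes z_i$ under the Gibbs measure of $F_\phi(V)$. Recall that the projective norm of a tensor is the least total norm of a decomposition into pure tensors. Where $\phi$ is not locally constant, each entry of the local data has a $G$-gradient of projective norm $O(1)$, a Hessian of projective norm $O(N)$, and no higher derivatives. Hence $\nabla^dM$ has projective norm $O(N^d)$.

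Each block $X$ of $\E\nabla^dM$ is an $O(V^\perp)$-invariant tensor with at least $2d+2$ indices. By the first fundamental theorem of invariant theory, it is a linear combination of the tensors $\delta_\varpi$ given by the pairings $\varpi$ of its indices. If there are $2q$ indices, these tensors have Gram matrix $N^q(I+o(1))$. Moreover $|\langle X,\delta_\varpi\rangle|$ is at most the projective norm of $X$. Thus $|X|^2=O(N^{2d-q})=O(N^{d-1})$. The Hermite component of $M$ of degree $d$ therefore has squared $L^2$ norm
\[
N^{-d}|\E\nabla^dM|^2/d!=O(1/N).
\]

Let $G^a=e^{-s}G+\sqrt{1-e^{-2s}}\,\hat G^a$, $a\le n$, where the $\hat G^a$ are independent copies of $G$. Sample $z^a$ from the Gibbs measure of $G^a$. Since $M$ is bounded and the noise damps degree $d$ by $e^{-sd}$, for $a\ne b$ we get
\[
\E\sum_{i,i'}\langle z^a_i,z^b_{i'}\rangle^2=\E\big|\E[M(G^a)\mid G]\big|^2\longrightarrow0.
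\]
Let $F^{(n)}(V)$ be $(nN)^{-1}$ times the logarithm of the integral of $\exp(N\sum_a\phi(z^a))$ over the $n$-tuples with $|z^a|\le r$ and $|\langle z^a_i,z^b_{i'}\rangle|\le1/n$ for $a\neq b$. With high probability $\|G^a-G\|\le C\sqrt s$. Letting $s\downarrow0$ gives $\E F^{(n)}(V)\ge\bar F_\phi-o(1)$ for every $n$.

Only monomials involving $z$ give a nonzero vector $Gu$. For different $a$, such monomials have inner products $O(1/n)$. By the Hilbert--Schmidt bound on $u\mapsto fu$, the function $F^{(n)}(V)$ is $C/\sqrt n$-Lipschitz in $T$ for the norm $|\cdot|$. When $\|T\|\le R_0$, it is also $C$-Lipschitz in the basis of $V$. Neither constant depends on $n$. Fix $\eta>0$ and take $n$ large. Gaussian concentration and a net of bases show that, with high probability, $F^{(n)}(V)\ge\bar F_\phi-\eta$ for all $V$ at once.

Finally, in every $n$-tuple as above, at most $C\dim Y/\delta^2$ indices $a$ have $|\Pi_Yz^a|>\delta$. Hence $\lim F^{(n)}(V)\le\lim F_\phi(V,Y,\delta)+O(1/n)$. It suffices to use these events for a countable dense family of $\phi$ and $r$.
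\end{proof}

Let $g$ be a polynomial on a Hilbert space and let $V$ be a closed subspace. We call $g$ \emph{generic over $V$} if the restriction of $g-g\circ\Pi_V$ to $V_0\oplus Z$ lies in $K(V_0,Z)$ for all finite-dimensional $V_0\subset V$ and $Z\subset V^\perp$. By Lemma \ref{lem:convex}, the polynomials that are generic over $V$ form a convex set.

\begin{lemma}\label{lem:generic}
Let $f\in K(V,Z)$, and let $V\subset U\subset\cH$ be finite-dimensional. There is an isometry $\iota:Z\to U^\perp$ such that
\[
T(u+\iota z)=T(u)+f(\Pi_Vu,z)\qquad(u\in U,\ z\in Z).
\]
The sets $K$ are preserved by restricting $V$ or $Z$, and by adding to either space directions on which $f$ does not depend. If $V\subset V'$, $g$ is generic over $V'$, and $g|_{V'}$ is generic over $V$, then $g$ is generic over $V$.
\end{lemma}

\begin{proof}
Suppose first that $U$ is deterministic. Choose $\iota:Z\to U^\perp$ with $f_\iota\approx f$, using only the restriction of $T$ to $V\oplus U^\perp$. The coefficients involving $U\ominus V$ are independent of this choice and tend to zero. So $f$, extended trivially, lies in $K(U,Z)$.

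Given $\eta>0$, take $\phi\le0$ as follows. It equals $0$ when $z$ is orthonormal and realizes $f$ up to an error $\eta$, and it equals $-C_0$ when the error exceeds $2\eta$. A small ball around a solution has volume at least $-C(\eta)$, so $\lim\bar F_\phi\ge-C(\eta)$ for every $C_0$. Now let $U\subset\cH$ be arbitrary, take $C_0>C(\eta)$, and apply Lemma \ref{lem:lower} with $Y=T\cS(U)$. This gives an approximate solution that is nearly orthogonal to $Y$, so the terms linear in $z$ are small too. Saturation gives an exact solution.

Conversely, any $f\in\cT_2(V,Z)$ realized in $\cH$ over the span of the first coordinate vectors lies in $K(V,Z)$, by Lemma \ref{lem:convex}. The remaining assertions follow by restricting realizations or performing two of them in succession, using $0\in K$.
\end{proof}

In particular $\|f\|\le2R_0$ for all $f\in K(V,Z)$. Over a subspace that depends on the disorder, $T$ need not be generic. The discrepancy is, however, confined to a bounded number of directions.

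\begin{lemma}\label{lem:layer}
For all $k$ and $\theta>0$ there is $k'$ with the following property. For every $V\subset\cH$ with $\dim V\le k$, there are $V'\supset V$ with $\dim V'\le k'$ and a polynomial $g$ on $\cH$, generic over $V$, such that $e=g-T$ vanishes on $V$ and
\[
\|e\|\le4R_0,\qquad\|e-e\circ\Pi_{V'}\|\le\theta.
\]
\end{lemma}

\begin{proof}
For deterministic $V$ and fixed $Z$, the variable $\max_\iota\operatorname{dist}(f_\iota,K(V,Z))$ tends to zero and is $1$-Lipschitz in $T$, both for the norm $|\cdot|$. Take a $\theta'$-net of subspaces of cardinality $e^{C(k,\theta')N}$. With high probability, this variable is at most $C'(k,\theta')$ on the whole net, and the bound does not depend on $Z$. The part of $T$ that is linear in $V^\perp$ has $|\cdot|$-norm at most $C(k)$. By weak compactness, for each $V^\circ\subset\cH$ coming from the net there is a square-summable $\Delta$, vanishing on $V^\circ$, such that $T-\Delta$ is generic over $V^\circ$ and $|\Delta|\le C''(k,\theta')$.

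Given $V$, choose an orthogonal map $O$ with $OV=V^\circ$ and $\|O-I\|\le C\theta'$. Put
\[
g=T\circ\Pi_V+(T-\Delta-T\circ\Pi_{V^\circ})\circ O.
\]
Then $g$ is generic over $V$, $\|e\|\le4R_0$, and $\|e+\Delta\circ O\|\le C\theta'$. Let $V'$ be spanned by $V$ and the left singular vectors of $u\mapsto(\Delta\circ O)u$ with singular value above $\theta'$. There are at most $P|\Delta|^2/\theta'^2$ of these, and $\|e-e\circ\Pi_{V'}\|\le C\theta'$. Take $\theta'=\theta/C$.
\end{proof}

\section{Properties of invariant subspaces}

A closed subspace $X\subset\cH$ is \emph{invariant} if $Tu\in X$ for every monomial $u$ in vectors of $X$. We show that every configuration lies close to an invariant subspace of a simple form, over which $T$ is nearly generic.

\subsection{Trees and their cost}

The \emph{trees} of a tuple $x$ are the vectors obtained from its entries by repeatedly applying $(v_1,\dots,v_p)\mapsto T(v_1\cdots v_p)$ with $0\le p\le P-1$. The \emph{type} $\tau(x)$ is the array of their inner products, with the product topology. The trees of depth at most $J$ span $V^J=V^J(x)$, where $V^0=\spn x$ and $V^{J+1}=V^J+T\cS(V^J)$. With the convention $\cS(V^{-1})=0$, put
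\[
D_J=\cS(V^J)\ominus\cS(V^{J-1}),\qquad\Lambda_Ju=\Pi_{V^J}^\perp Tu\quad(u\in D_J).
\]
Let $t_J$ be the component of $T$ in $\cT(V^J)\ominus\cS(V^{J-1})V^J$. On $\bigcup_JV^J$ we have the orthogonal decomposition
\begin{equation}\label{eq:decomp}
T=\sum_{J\ge0}\Big(t_J+\sum_uu\cdot\Lambda_Ju\Big),
\end{equation}
where $u$ runs over an orthonormal basis of $D_J$.

Suppose that $(T,x)$ has law $\PP\otimes\gamma$, and reveal $T$ on $\cS(V^0),\cS(V^1),\dots$ in turn. Given the past, $t_J$ and the vectors $\Lambda_Ju$ are independent Gaussians with variance $1/N$ per coordinate. The unrevealed part of $T$ keeps its Gaussian law. By Cram\'er's theorem, the inner products of the trees of depth at most $M$ satisfy a large deviation principle with speed $N$ and rate
\[
I_M(x)=\mathfrak c(\mathrm{Gram}\,x)+\sum_{J<M}\Big(\tfrac12|t_J|^2+\mathfrak c(\Lambda_J^*\Lambda_J)\Big),\qquad\mathfrak c(S)=\tfrac12\tr(S-I-\log S).
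\]
Put $I(x)=\sup_MI_M(x)$. This cost depends only on $\tau(x)$, so it is defined for tuples in $\cH$. It increases when vectors are added to $x$. When it is finite the trees are linearly independent, so Gram--Schmidt coordinates are continuous functions of the type near $\tau(x)$.

The next lemma says that an extension which is not generic has more copies than its cost predicts.

\begin{lemma}\label{lem:volume}
Let $x,y$ be tuples in $\cH$ with $I(x,y)<\infty$ and $y\perp\bigcup_JV^J(x)$. Suppose that for some $J$, the component of $T$ in $\cT_2(V^J(x),\spn y)$ is at $|\cdot|$-distance at least $d$ from $K(V^J(x),\spn y)$. Then for every neighborhood $\mathcal O$ of $\tau(x,y)$,
\[
\lim\vol\{y':\tau(x,y')\in\mathcal O\}\ \ge\ v_*:=I(x)-I(x,y)+d^2/2.
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. The hypothesis persists when $J$ grows, so assume $I_J(x)\ge I(x)-\eta$. Fix $R\ge R_0$ with $\PP(\|T\|>R)\le e^{-N(I(x,y)+1)}$.

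\emph{Step 1: reduction to depth one.} We may assume that $\mathcal O$ involves only trees of depth at most $J_0$. Append to $y'$ one vector $w_t$ for each tree $t$ in $(x,y')$ of depth $1,\dots,J_0$, and call the resulting tuple $w$. For a tree of depth zero, $w_t$ means the corresponding entry of $(x,y')$. Let $\mathcal A_\delta$ be the set of $w$ such that the Gram matrix of $(x,w)$ is within $\alpha+\delta$ of the one prescribed by $\tau(x,y)$, and
\[
|w_t-T(w_{t_1}\cdots w_{t_p})|\le\varsigma+\delta
\]
for each tree $t$ with subtrees $t_1,\dots,t_p$. For fixed $y'$, the map from $(w_t)$ to these residuals is triangular and preserves Lebesgue measure. Small residuals force each $w_t$ to be close to the true tree. So for small $\delta\ll\varsigma\ll\alpha$ there are a constant $c_\varsigma$ and a neighborhood $\mathcal O'$ of $\tau(x,y)$ such that, for large $N$ and $\|T\|\le R$,
\begin{equation}\label{eq:aux}
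\vol\{y':\tau\in\mathcal O'\}-\eta\le\vol\mathcal A_0-c_\varsigma\le\vol\mathcal A_\delta-c_\varsigma\le\vol\{y':\tau\in\mathcal O\}+\eta.
\end{equation}
Take $C_0>|v_*|+|c_\varsigma|+1$. Let $\phi_0$ be a smooth function of the inner products among $x$, $w$ and the vectors $Tu$, for monomials $u$ in $(x,w)$. We choose it constant outside a compact set, with values in $[-C_0,0]$, equal to $0$ on $\mathcal A_{\delta/3}$ and to $-C_0$ off $\mathcal A_{2\delta/3}$.

\emph{Step 2: planting.} Choose $M_0>\max(J,J_0)$ large, and then $M\gg M_0$. Let $(\tilde T,\tilde x,\tilde y)$ have law $\PP\otimes\gamma$. Let $\mathcal E$ be the event that $\|\tilde T\|\le R$ and that the type of $(\tilde x,\tilde y)$ agrees closely enough with $\tau(x,y)$ up to depth $M$. Its probability is at least $e^{-N(I(x,y)+o(1))}$.

On $\mathcal E$, the type of $\tilde x$ is close to $\tau(x)$ up to depth $J$, and some extension of $V^J(\tilde x)$ is at distance nearly $d$ from $K$. Condition on the exploration of $V^J(\tilde x)$, and use Gaussian concentration as in Lemma \ref{lem:layer}. This shows that the projection of $\mathcal E$ to $(\tilde T,\tilde x)$ has probability at most $e^{-N(I(x)+d^2/2-2\eta)}$. By Fubini's theorem, conditionally on $\mathcal E$, the fiber of $\mathcal E$ over $(\tilde T,\tilde x)$ has volume at least $v_*-3\eta$ with high probability. Then \eqref{eq:aux} gives $\vol\mathcal A_0\ge v_*+c_\varsigma-4\eta$ for $(\tilde T,\tilde x)$.

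\emph{Step 3: a gap.} Write $V^j=V^j(\tilde x,\tilde y)$. For each $w\in\mathcal A_0$ there is $j\in[M_0,M-2]$ such that the component of $w$ in $V^{j+2}\ominus V^j$ has norm $O((M-M_0)^{-1/2})$. Its component in $V^j$ is equally close to a point $c$ of a finite net, in Gram--Schmidt coordinates. For one pair $(j,c)$, with conditional probability bounded below, the corresponding $w$ carry the volume of $\mathcal A_0$ up to $o(1)$.

Let $G$ be the component of $\tilde T$ in $\cT_2(V^{j+1},(V^{j+1})^\perp)$, and let $z\perp V^{j+2}$. Let $u$ be a monomial in $(\tilde x,c+z)$, and let $u_0$ be the same monomial with $z=0$. The part of $\tilde T$ that is linear in $(V^{j+1})^\perp$ does not involve $z$, so
\begin{equation}\label{eq:gap}
\tilde Tu=\tilde Tu_0+Gu,\qquad\tilde Tu_0\in V^{j+1}.
\end{equation}
Insert \eqref{eq:gap} in $\phi_0$, giving $\tilde x$ and $\tilde Tu_0$ the coordinates prescribed by $\tau(x,y)$. This defines a function $\phi$ of the local data of $z$ over $V^{j+1}$, which we cut off outside the bounded range of these data. Since $\gamma$ is a product measure, with conditional probability bounded below,
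\[
F_\phi(V^{j+1})\ge v_*+c_\varsigma+|c|^2/2-5\eta.
\]
The cutoff can be made so slowly that the Lipschitz constant of $\phi$ in $G$ is bounded independently of $j$ and $M$. Given the exploration of $V^{j+1}$, the tensor $G$ is Gaussian. So the event $\mathcal E\cap\{F_\phi>\bar F_\phi+\eta\}$ has probability at most $e^{-N(I_{M_0}(x,y)+c'\eta^2)}$, with $c'>0$ independent of $M_0$. For large $M_0$ this is negligible compared with the probability of $\mathcal E$. Therefore
\[
\lim\bar F_\phi\ge v_*+c_\varsigma+|c|^2/2-6\eta.
\]

\emph{Step 4: return to $\cH$.} Apply Lemma \ref{lem:lower} with $V=V^{j+1}(x,y)$, $Y=V^{j+2}(x,y)$ and a small $\delta'$. When $|\Pi_Yz|\le\delta'$, the identity \eqref{eq:gap} holds for $T$ up to $O(\delta')$. By the choice of $C_0$, the region where $\phi=-C_0$ is negligible. Integrating also over a small ball around $c$ in $V$, we obtain $\lim\vol\mathcal A_\delta\ge v_*+c_\varsigma-7\eta$. Now use \eqref{eq:aux} and let $\eta\downarrow0$.
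\end{proof}

\subsection{The structure of invariant subspaces}

Let $B$ be invariant. Define abstract Hilbert spaces by $\fF_{-1}=B$, $\fF_0=B\oplus\R^k$ and
\[
\fF_{J+1}=\fF_J\oplus a^*\big(\cS(\fF_J)\ominus\cS(\fF_{J-1})\big),
\]
where $a^*$ is an isometry onto a new summand. Let $\fF(B,k)$ be the completed union, and let $a$ be the adjoint of $a^*$. The \emph{free polynomial} $A=\sum_uu\cdot a^*u$ is defined by
\[
\langle A,x_1\cdots x_p\rangle=\sum_{i\le p}\Big\langle ax_i,\prod_{l\ne i}x_l\Big\rangle.
\]
It satisfies $\|A\|\le C(P)$. We also allow $B$ to be \emph{absent}, which means $B=0$ and $\cS(\fF_{-1})=0$. For Gaussian $T$ and a deterministic orthonormal $k$-tuple, $t_J\to0$ and $\Lambda_J^*\Lambda_J\to I$. So by \eqref{eq:decomp}, the restriction of $T$ to $V^J$ converges to $A$ on $\fF_J$, with $B$ absent.

\begin{proposition}\label{prop:structure}
Every separable subspace $B_0\subset\cH$ lies in a separable invariant subspace $B$ with the following property. For each finite tuple $b$ and each $\eta>0$, there is an invariant $X\supset B$ such that:
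\begin{itemize}
\item[(i)] $|b-\Pi_Xb|\le\eta$;
\item[(ii)] $\|T-g\|\le\eta$ for some $g$ that is generic over $X$ and equals $T$ on $X$;
\item[(iii)] for some $k$, there is a unitary identification of $X$ with $\fF(B,k)$, equal to the identity on $B$, under which $T-T\circ\Pi_B-A$ is square-summable.
\end{itemize}
The same conclusions hold with $B$ absent.
\end{proposition}

\begin{proof}
In this proof a tuple is a sequence of tuples at finite $N$, not only its class in $\cH$.

\emph{Volumes.} For each number of variables, fix a countable Boolean algebra of internal Borel sets that contains the sets defined by a countable base of neighborhoods of types. We require closure under permuting variables, adding dummy variables, and forming $\{x:\vol\mathcal A_x\ge q\}$, where $\mathcal A_x$ is a fiber and $q$ is rational. Let $v(y/x)$ be the infimum of $\lim\vol\mathcal A_x$ over the sets $\mathcal A$ of the algebra that contain $(x,y)$, and write $v(y)$ when $x$ is empty. For a countable tuple $x$, take the infimum over finite subtuples. We use three facts.

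First, $v(x,y)=v(x)+v(y/x)$. This is Fubini's theorem, applied after restricting to the points whose fiber has nearly the same volume as that of $x$.

Second, a decreasing sequence of internal Borel sets of limiting volume at least $q$ contains a point $y$ with $v(y/x)\ge q$. Indeed, by saturation we can avoid the countably many fibers over $x$ of smaller volume. In particular, any tuple has arbitrarily small perturbations $y$ with $v(y/x)>-\infty$, and the perturbation can be taken orthogonal to any given separable subspace.

Third, $v(x)\le-I(x)$. This follows from the large deviation upper bound and Markov's inequality, applied to each basic neighborhood. So for $v(x)>-\infty$ we have
\[
\mathscr D(x):=-v(x)-I(x)\in[0,\infty).
\]

\emph{Choice of $B$.} We build finite tuples $x_1\subset x_2\subset\cdots$ with $v(x_j)>-\infty$. At step $j$, first add finitely many perturbed vectors. We arrange that, in the long run, these approximate all of $B_0$ and all trees of the earlier tuples. Then add further vectors to bring $\mathscr D$ within $1/j$ of its infimum over all extensions, so that
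\begin{equation}\label{eq:closed}
\mathscr D(x_j,y)\ge\mathscr D(x_j)-1/j\qquad\text{whenever }v(y/x_j)>-\infty.
\end{equation}
Let $x_\infty=\bigcup_jx_j$, and let $B$ be its closed span. If $B$ is to be absent, take every $x_j$ empty. Then \eqref{eq:closed} still holds, since $\mathscr D(\emptyset)=0$.

\emph{Choice of $X$.} Call a finite tuple $u$ admissible if $v(u/x_\infty)>-\infty$. By \eqref{eq:closed},
\begin{equation}\label{eq:relcost}
0\le I(x_j,u)-I(x_j)\le1-v(u/x_\infty).
\end{equation}
Put $\mathfrak d(u)=\liminf_j\big(\mathscr D(x_j,u)-\mathscr D(x_j)\big)\in[0,\infty)$. Fix an admissible $\eta$-perturbation of $b$. Among the admissible tuples containing it, choose $u$ with $\mathfrak d(u)$ within $\eta^2/(4P)$ of the infimum. Let $X$ be the smallest invariant subspace containing $B$ and $u$. Then (i) holds.

\emph{Proof of (ii).} Let $V_0\subset X$ and $Z\perp X$ be finite-dimensional. Suppose that the component of $T$ in $\cT_2(V_0,Z)$ is at $|\cdot|$-distance more than $d=\eta/\sqrt P$ from $K(V_0,Z)$. After small perturbations, we may assume that $V_0\subset V^J(x_{j_0},u)$ and that $Z$ is spanned by a tuple $y\perp X$ with $(u,y)$ admissible. The numbers $q_j=I(x_j,u)-I(x_j,u,y)$ are bounded, by \eqref{eq:relcost}.

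For $j\ge j_0$, Lemma \ref{lem:volume} gives volume at least $q_j+d^2/2$ to the set of $y'$ for which $\tau(x_j,u,y')$ is near $\tau(x_j,u,y)$. These conditions become stronger as $j$ grows. So there is $y'$ with the same types as $y$ for all $j$, and with $v(y'/x_\infty,u)\ge\limsup_jq_j+d^2/2$. Now
\[
\mathscr D(x_j,u,y')-\mathscr D(x_j,u)=q_j-v(y'/x_j,u).
\]
Hence $\mathfrak d(u,y')\le\mathfrak d(u)-d^2/2$, contradicting the choice of $u$.

All these distances are therefore at most $d$. Since $X$ is invariant, $T$ has no terms linear in $X^\perp$. Weak compactness gives $\Delta\in\cT_2(X,X^\perp)$ with $|\Delta|\le d$ such that $T-\Delta$ is generic over $X$.

\emph{Proof of (iii).} Choose $M_j\uparrow\infty$ with $I_{M_j}(x_j)\ge I(x_j)-1$. Explore $(x_j,u)$ in a different order. First reveal the trees of $x_j$ up to depth $M_j$. Then continue from
\[
X_j^{-1}=V^{M_j-1}(x_j),\qquad X_j^0=V^{M_j}(x_j)+\spn u,\qquad X_j^{J+1}=X_j^J+T\cS(X_j^J).
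\]
Define $t_J$ and $\Lambda_J$ from these spaces as before. Under $\PP\otimes\gamma$ they again have independent Gaussian laws, and their costs are continuous functions of the type near $\tau(x_j,u)$. So the total cost of this exploration is at most $I(x_j,u)$. Subtracting $I_{M_j}(x_j)$ and using \eqref{eq:relcost}, we find $C$, independent of $j$, such that
\begin{equation}\label{eq:HS}
\sum_{J\ge0}\Big(|t_J|^2+\|\Lambda_J^*\Lambda_J-I\|_{\rm HS}^2\Big)\le C,\qquad C^{-1}I\le\Lambda_J^*\Lambda_J\le CI.
\end{equation}
As $j\to\infty$, the spaces $X_j^J$ increase to dense subspaces of the spaces $X^J$ built in the same way from $X^{-1}=B$ and $X^0=B+\spn u$. The projections converge strongly, so \eqref{eq:HS} also holds for the $X^J$. When $B$ is absent, \eqref{eq:HS} follows directly from $I(u)<\infty$.

Write the polar decomposition as $\Lambda_J=a^*|\Lambda_J|$. Then $a^*$ is an isometry onto $X^{J+1}\ominus X^J$, and this identifies $X$ with $\fF(B,k)$. As in \eqref{eq:decomp},
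\[
T-T\circ\Pi_B-A=\sum_J\Big(t_J+\sum_ww\cdot a^*(|\Lambda_J|-I)w\Big),
\]
where $w$ runs over an orthonormal basis of the domain of $\Lambda_J$. This is square-summable by \eqref{eq:HS}.
\end{proof}

\section{Properties of approximate copies}

An \emph{$\epsilon$-copy} of a finite-dimensional $W\subset\cH$ is a linear isometry $\kappa:W\to\cH$ with $\|T\circ\kappa-T|_W\|\le\epsilon$.

\begin{lemma}\label{lem:sep}
Let $B_0\subset\cH$ be separable and let $\epsilon>0$. There are $m$-tuples $b_1,b_2,\dots$ such that every $m$-tuple $b$ has an index $i$ with the following property. Each finite-dimensional $W$ containing $b$ has an $\epsilon$-copy that fixes $W\cap B_0$ and sends $b$ within $\epsilon$ of $b_i$. The same holds with $b$ and $b_i$ exchanged.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:structure} with $\eta\ll\epsilon$. To each $b$ it attaches an integer $k$, the tuple $\Pi_Xb$ in $\fF(B,k)$, and a square-summable polynomial on $\fF(B,k)$. These data range over a separable metric space. Choose the $b_i$ so that their data are $\eta$-dense among those that occur.

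If the data of $b$ and $b_i$ are $\eta$-close, we obtain a unitary map $X\to X_i$. It fixes $B$, changes $T$ by $O(\eta)$, and sends $\Pi_Xb$ within $2\eta$ of $b_i$. Use this map on $\Pi_XW$. Extend it to $\Pi_X^\perp W$ by realizing the generic part in (ii) with Lemma \ref{lem:generic}. The construction is symmetric in $b$ and $b_i$.
\end{proof}

Let $U,W\subset\cH$ be finite-dimensional and let $V\subset U\cap W$. An \emph{$\epsilon$-model of $(W,V)$ over $U$} consists of a Euclidean space $U\oplus Z$, a polynomial $g$ on it, and an isometry $\lambda:W\to U\oplus Z$ fixing $V$. We require that $g$ be generic over $U$, that $g=T$ on $U$, and that $\|g\circ\lambda-T|_W\|\le\epsilon$.

\begin{lemma}\label{lem:model}
For every finite-dimensional $V\subset\cH$ and every $\epsilon>0$, there is a finite-dimensional $U\supset V$ such that $(W,V)$ has an $\epsilon$-model over $U$ for every finite-dimensional $W\supset V$.
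\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:structure} to an orthonormal basis of $V$, with $B$ absent and $\eta$ small. Identify $X$ with $\fF$, so that $T=A+\Delta$ on $\fF$ with $\Delta$ square-summable. Let $f=g-g\circ\Pi_X$ be the generic part from (ii).

Let $\fF'\supset\fF$ be built in the same way, with countably many more orthonormal vectors added to $\fF_0$. We claim that its free polynomial $A$ is generic over $\fF$. It has no terms linear in $\fF'\ominus\fF$. Its finite pieces are limits of restrictions of the Gaussian $T$ to trees of deterministic vectors. Given the exploration of $V^J$ for the first $k$ of these vectors, the component of $T$ in $\cT_2(V^J,(V^J)^\perp)$ is Gaussian. So Lemma \ref{lem:convex} gives the claim.

Let $\zeta$ be an isometry from $\cS(\fF)$ into the span of the added vectors. For $r\in(0,1)$, define $\iota:\fF\to\fF'$ recursively as the identity on $\fF_0$ and by
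\[
\iota(a^*u)=r\,a^*(\iota u)+\sqrt{1-r^2}\,\zeta u.
\]
By induction $\iota$ is an isometry and $a\iota=r\iota a$. Hence $A\circ\iota=rA$. The operator $c=\Pi_\fF\iota$ satisfies $ca^*=ra^*c$. So it is diagonal in the natural basis of trees, where it multiplies a tree with $n$ applications of $a^*$ by $r^n$. Thus $c\to I$ strongly as $r\uparrow1$, and $\|\Pi_{\fF_J}^\perp c\|\le r^J$.

Put $\lambda=\iota\oplus I:\cH\to\fF'\oplus X^\perp$ and
\[
g'=T\circ\Pi_{\fF_J}+(A-A\circ\Pi_\fF)+f\circ\lambda^*.
\]
By Lemma \ref{lem:generic}, $g'$ is generic over $\fF_J$. Moreover
\[
\|g'\circ\lambda-T\|\le C(1-r)+\|\Delta\circ c-\Delta\|+Cr^J+\eta.
\]
Since $\Delta$ is square-summable, this is small when $r$ is close to $1$ and then $J$ is large. For the same choices, both $v$ and $\lambda v$ are close to $\Pi_{\fF_J}v$, uniformly over unit vectors $v\in V$.

Let $U=\fF_J+V$. Adjoin $U\ominus\fF_J$ to the model space, and replace $T\circ\Pi_{\fF_J}$ by $T\circ\Pi_U$ in $g'$. Then compose $\lambda$ with an orthogonal map close to the identity so that it fixes $V$. Restricting to $U+\lambda W$ gives the model.
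\end{proof}

We now show that a copy of bounded dimension controls copies of all dimensions, with an error that depends essentially on a bounded number of directions. This is where the convexity of $K$ is used.

\begin{proposition}\label{prop:extend}
There is $C_1=C_1(P)$ with the following property. For all $k$ and all small $\theta\le\epsilon$, there is $M$ such that each $V_0\subset\cH$ with $\dim V_0\le k$ lies in a subspace $V'$ with $\dim V'\le M$, for which the following holds. If $\iota$ is an $\epsilon$-copy of $V'$, then every finite-dimensional $W\supset V'$ has a $C_1\epsilon$-copy $\kappa$ that equals $\iota$ on $V_0$, and whose error $e=T\circ\kappa-T|_W$ satisfies
\[
\|e-e\circ\Pi_{V'}\|\le2\theta.
\]
\end{proposition}

\begin{proof}
Iterating Lemma \ref{lem:layer} gives $V_0\subset V_1\subset\cdots$ with $\dim V_j\le k_j$, where $k_j$ depends only on $k$ and $\theta$. It also gives polynomials $g_j$, generic over $V_j$. Write $\Pi_j=\Pi_{V_j}$ and $e_j=g_j-T$. Since $e_j$ vanishes on $V_j$ and $\|e_j\|\le4R_0$,
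\begin{equation}\label{eq:ej}
|e_j(w)|\le\theta+C|\Pi_{j+1}w-\Pi_jw|\qquad(|w|\le1).
\end{equation}
Put $q=\lceil\epsilon^{-2}\rceil$ and $J(n)=nq^2$.

Say that a subspace $V$ of dimension at most $k$ has \emph{order $n$} if there is $U\supset V$ with $\dim U\le n$ over which $(W,V)$ has a $2\epsilon$-model whenever $\dim W\le k_{J(n)}$. This condition can be stated at finite $N$, and so it defines an internal set. By Lemma \ref{lem:model}, these sets cover all $V$. By saturation, the orders $n\le n_0$ already cover all $V$. We take $V'=V_{J(n_0)}$ and $M=k_{J(n_0)}$.

Let $\iota$ be given, and let $\iota V_0$ have order $n\le n_0$. We obtain $U\oplus Z$, a polynomial $g$ generic over $U$, and an isometry $\lambda:V_{J(n)}\to U\oplus Z$. It equals $\iota$ on $V_0$ and satisfies $\|g\circ\lambda-T\|\le3\epsilon$. The operator $\Pi_U\lambda$ has squared Hilbert--Schmidt norm at most $n$. Split the layers into $nq$ runs of length $q$. On some run $Y=V_{j_0+q}\ominus V_{j_0}$, the operator has norm at most $\epsilon$.

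Both $\lambda Y$ and $\Pi_U^\perp\lambda Y$ are orthogonal to $\iota V_0$. So we may compose $\lambda$ with an orthogonal map that is $O(\epsilon)$-close to the identity and fixes $\iota V_0$, and arrange that $\lambda Y\perp U$. The error $e'=g\circ\lambda-T$ still has norm $O(\epsilon)$. Keep $\lambda$ on $V_{j_0+q}$, and extend it to $W$ by sending $W\ominus V_{j_0+q}$ to new orthogonal directions.

For $j_0\le j<j_0+q$, put $U_j=U+\lambda V_j$. Then $\lambda(W\ominus V_j)\perp U_j$. Define
\[
G_j=g\circ\Pi_{U_j}+(g_j-g_j\circ\Pi_j)\circ\lambda^*.
\]
This polynomial is generic over $U_j$, and its restriction to $U_j$ is generic over $U$. By Lemma \ref{lem:generic}, it is generic over $U$. It equals $T$ on $U$, and
\[
G_j\circ\lambda-T=e'\circ\Pi_j+e_j.
\]
By convexity, the average of the $q$ polynomials $G_j$ is generic over $U$. Realize it in $\cH$ with Lemma \ref{lem:generic}, and compose with $\lambda$. This gives an isometry $\kappa$, equal to $\iota$ on $V_0$, with error
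\[
e=\frac1q\sum_j(e'\circ\Pi_j+e_j).
\]
By \eqref{eq:ej} and the Cauchy--Schwarz inequality, $\|e\|\le C\epsilon+\theta+Cq^{-1/2}\le C_1\epsilon$. Finally, each $e'\circ\Pi_j$ depends only on $\Pi_{V'}w$, and each $e_j$ is within $\theta$ of a function of $\Pi_{V'}w$.
\end{proof}

\section{Proofs of the main results}

All quantities in Section \ref{sec:results} are Lipschitz functions of the Hamiltonian for the norm $\sup|H_N|/N$. Hence they concentrate exponentially, and we may truncate the mixture at a large degree $P$. By rotation invariance, we may take the external field along $T_1/|T_1|$, and $|T_1|\to1$. After scaling the spins to unit length, it is therefore enough to treat
\[
\mathsf h(z)=\sum_{j\le m}\sum_{p=1}^P\beta_p(j)T_p(z(j)),\qquad\beta_1(j)=h(j).
\]

\subsection{Proof of Theorem \ref{thm:short}}

By concentration, it suffices to find $L$ for which the conclusion holds with probability at least $1/2$ for all large $N$, since $\epsilon$ is arbitrary. Suppose there is no such $L$. Then we can choose a typical sequence, together with levels $E_N$ and paths in $\{\mathsf h\ge E_N\}$, such that the distance between the endpoints within $\{\mathsf h\ge E_N-\epsilon/2\}$ tends to infinity. Let $E=\lim E_N$.

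Fix small $\rho,\epsilon_1>0$, and discretize the paths with steps of length at most $\rho/2$. This gives an internal sequence $(z_t)$ of $m$-tuples with Gram matrix $Q$ and $\mathsf h(z_t)\ge E$. Its number of terms may grow arbitrarily fast with $N$.

Put $\mu=C_2\epsilon_1$, where $C_2$ depends only on the model and is fixed in \eqref{eq:loss}. Let $V\subset\cH$ be finite-dimensional and let $s>0$. Two tuples are \emph{$(V,s)$-joined} if they are the ends of a finite chain of tuples in $\cH$ with Gram matrix $Q$, with steps at most $\rho$, and with
\begin{equation}\label{eq:joined}
\mathsf h(z)\ge E-s-\mu|\Pi_V^\perp z|^2
\end{equation}
at every point $z$ of the chain. Call $(\Gamma,V,s)$ \emph{bad} if $\Gamma$ is an internal interval of the sequence $(z_t)$ whose ends are not $(V,s)$-joined. We show that there is no bad triple.

This will prove the theorem. Indeed, a chain joining the ends of the whole sequence lifts to finite $N$. The constraint set is a linear image of a Stiefel manifold, so consecutive points of the chain are connected in it by arcs of length at most $C(Q)\rho$. We obtain paths of bounded length on which $\mathsf h\ge E-s-m\mu-C\rho-o(1)$. For small $s$, $\epsilon_1$ and $\rho$, this is a contradiction.

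\medskip\noindent\emph{Step 1: passing to a subinterval.} Let $(\Gamma,V,s)$ be bad, and let $\mathcal L$ be a finite set of $m$-tuples, which we call labels. Put $V^+=V+T\cS(V)$ and $k=\dim V^++2m$. Let $M$ be given by Proposition \ref{prop:extend} for $k$, $\epsilon_1$ and a sufficiently small $\theta=\theta(s)$.

Call a pair $(a,b)$ \emph{good with label $\ell\in\mathcal L$} if, for every $W$ with $\dim W\le M$, the space $W+V^++\spn(a,b)$ has an $\epsilon_1$-copy that
\begin{center}
fixes $V^+$, sends $a$ within $\rho/2$ of $\ell$, and sends $b$ within $\rho/2$ of $b$.
\end{center}
We impose this condition at finite $N$, so that it is internal.

Let $t_0$ be the first index of $\Gamma$. Given $t_i$, let $t_{i+1}$ be the first later index in $\Gamma$ for which $(z_{t_i},z_{t_{i+1}})$ is good, and let $\ell_i$ be a label of this pair. This divides $\Gamma$ into blocks $[t_i,t_{i+1}]$ and a final block. We claim that some block $\Gamma'$ forms a bad triple $(\Gamma',V',s/2)$ for some $V'$.

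Suppose not. Consider a block with ends $a=z_{t_i}$ and $b=z_{t_{i+1}}$. Let $V'$ be given by Proposition \ref{prop:extend} for $V_0=V^++\spn(a,b)$. Then $a$ and $b$ are $(V',s/2)$-joined by some chain. Let $W$ be spanned by $V'$ and this chain. Since $(a,b)$ is good, the proposition gives a $C_1\epsilon_1$-copy $\kappa$ of $W$ that fixes $V^+$, sends $a$ near $\ell_i$, and sends $b$ near $b$. For $u\in\cS(V)$ and $w\in W$ we have $Tu\in V^+$, so
\[
\langle T\circ\kappa,uw\rangle=\langle Tu,\kappa w\rangle=\langle Tu,w\rangle.
\]
Thus each homogeneous part $e_p$ of the error vanishes on $V$, together with its gradient. For $|w|\le1$, Taylor's formula at $\Pi_Vw$ gives
\[
|e_p(w)|\le C\theta+|e_p(\Pi_{V'}w)|\le C\theta+C\epsilon_1|\Pi_{V'}w-\Pi_Vw|^2.
\]
With a suitable $C_2$ and small $\theta$, it follows that each point $z$ of the chain satisfies
\begin{equation}\label{eq:loss}
\mathsf h(\kappa z)\ge\mathsf h(z)-s/2-\mu|\Pi_{V'}z-\Pi_Vz|^2.
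\end{equation}
On the other hand,
\[
|\Pi_{V'}^\perp z|^2+|\Pi_{V'}z-\Pi_Vz|^2=|\Pi_V^\perp z|^2=|\Pi_V^\perp\kappa z|^2.
\]
So the copied chain satisfies \eqref{eq:joined} for $(V,s)$, with the same $\mu$. Hence $b$ is $(V,s)$-joined to a point within $\rho/2$ of $\ell_i$. The ends of every block are $(V,s)$-joined by assumption, so the same is true of $a$.

It follows that $z_{t_i}$ and $z_{t_{i'}}$ are $(V,s)$-joined whenever $\ell_i=\ell_{i'}$. Starting from $t_0$, move to the last $t_i$ with the same label, cross one block, and repeat. No label is used twice, so we reach the final block after at most $|\mathcal L|$ rounds. The ends of $\Gamma$ are then $(V,s)$-joined. This contradiction proves the claim.

Removing the two ends of the bad block leaves it bad, since neighboring points $z_t$ are always joined. We have thus obtained a bad triple $(\Gamma',V',s/2)$ with $\Gamma'\subset\Gamma$, and an \emph{anchor} $a$, the first point of the original block, such that
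\begin{equation}\label{eq:anchor}
\text{no pair $(a,b)$ with $b\in\Gamma'$ is good for $(V,s,\mathcal L)$.}
\end{equation}
Fix one such successor and anchor for each bad triple and each $\mathcal L$.

\medskip\noindent\emph{Step 2: termination.} Start from one bad triple. Repeatedly form all successors of the triples found so far, using as labels all finite sets of the anchors found so far. This produces a countable family of bad triples and a countable set $\mathcal A$ of anchors, closed under this operation. Let $B_0$ be spanned by $\mathcal A$ and by the spaces $V^+$ of the family. Let $b_1,b_2,\dots$ be given by Lemma \ref{lem:sep} with accuracy $\epsilon_2=\min(\epsilon_1,\rho)/10$.

We choose nested bad triples $(\Gamma_i,V_i,s_i)$ in the family. Given the $i$th, let $k$ and $M$ be as in Step 1. For $a\in\mathcal A$, consider all subspaces of dimension $M+k+m$ that contain $V_i^+$, $a$ and $b_i$. Equip them with all orthonormal bases that begin with a fixed basis of $V_i^+$. The coordinates of $T$, $a$ and $b_i$ in these bases form a subset $\mathcal C_i(a)$ of a fixed bounded finite-dimensional region. Such subsets are totally bounded in Hausdorff distance, where we use $\|\cdot\|$ on polynomials. So there is a finite $\mathcal L_i\subset\mathcal A$ such that each $\mathcal C_i(a)$ is at distance less than $\epsilon_2$ from some $\mathcal C_i(\ell)$ with $\ell\in\mathcal L_i$. Let the next triple be the successor for $\mathcal L_i$, with anchor $a_i$.

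By saturation, some point $b$ lies in every $\Gamma_i$. Let $i$ be its index in Lemma \ref{lem:sep}, and let $\ell\in\mathcal L_i$ be the label assigned to $a_i$. Take any subspace of dimension at most $M+k$ containing $V_i^+$, $a_i$ and $b$. We apply three $\epsilon_2$-copies in succession, each fixing $V_i^+$, and enlarge the subspace as needed before each one.
\begin{itemize}
\item Lemma \ref{lem:sep} moves $b$ near $b_i$ and fixes $a_i$.
\item The choice of $\ell$ moves $a_i$ near $\ell$ and keeps $b_i$ near itself.
\item Lemma \ref{lem:sep} moves $b_i$ near $b$ and fixes $\ell$.
\end{itemize}
The composition is a $3\epsilon_2$-copy that sends $a_i$ and $b$ within $3\epsilon_2$ of $\ell$ and $b$. These bounds are strictly better than those in the definition of a good pair, so they pass to finite $N$. Hence $(a_i,b)$ is good for $(V_i,s_i,\mathcal L_i)$. Since $b\in\Gamma_{i+1}$, this contradicts \eqref{eq:anchor}. \qed

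\subsection{Proofs of Proposition \ref{prop:minimax} and Theorem \ref{thm:formula}}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
Choose vectors $z_1,\dots,z_n$ with Gram matrix $Q$ that span a Euclidean space $Z$. Up to scaling, $S_N(Q)$ consists of the tuples $(\iota z_j)$ for isometries $\iota:Z\to\R^N$. The vector of energies $(\mathsf h(\iota z_j))_j$ is a linear function of $T\circ\iota$. By Lemma \ref{lem:convex}, the set of these vectors converges to a compact convex set $\mathcal K$, and $GSE(Q,w)=\max_{y\in\mathcal K}w\cdot y$. The minimax theorem gives
\[
\max_{y\in\mathcal K}\min_j(y_j-d_j)=\min_w\max_{y\in\mathcal K}w\cdot(y-d).
\]
Concentration and the Borel--Cantelli lemma give almost sure convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Let $\mathscr S(\rho)$ be the supremum in \eqref{eq:formula}. It is nondecreasing in $\rho$, so its limit at $0$ exists.

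Take $Q\in\mathbb M_\rho(Q_0)$. Apply Proposition \ref{prop:minimax} with $d_j=d$ for $j\le k$ and $d_j=0$ otherwise. Join the optimal copies by geodesic arcs along the edges of the graph of $Q$. The normalized energy changes by at most $C\sqrt\rho$ along each arc. Hence, almost surely,
\[
\liminf_{N\to\infty}\mathscr E_N(Q_0,d)\ge\mathscr S(\rho)-C\sqrt\rho.
\]

Conversely, fix $\epsilon,\rho>0$ and take $k$ configurations that attain $\mathscr E_N(Q_0,d)$. By Theorem \ref{thm:short}, with high probability they are connected by paths of length at most $L\sqrt N$ on which $H_N/N\ge\mathscr E_N(Q_0,d)-2\epsilon$. Discretizing these paths gives at most $n(k,L,\rho)$ configurations whose overlap matrix lies in $\mathbb M_\rho(Q_0)$. The matrices of at most this size in $\mathbb M_\rho(Q_0)$ have arbitrarily fine finite nets. Replacing the overlap matrix by a nearby one moves the configurations only slightly. Applying Proposition \ref{prop:minimax} at each point of a fine net gives
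\[
\limsup_{N\to\infty}\mathscr E_N(Q_0,d)\le\mathscr S(\rho)+3\epsilon.
\]
Let $\epsilon$ and $\rho$ tend to zero.
\end{proof}

\end{document}
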